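\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FB}{\operatorname{FB}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\BO}{\operatorname{BO}}
\newcommand{\GFT}{\operatorname{GFT}}
\newcommand{\own}{\operatorname{own}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dd}{\,\mathrm d}

\title{Bilateral Trade Is the Worst Case: A Lossless Reduction for the Generalized Random-Offerer Mechanism in Ordinary Matching Markets}
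\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gains from trade (GFT) of the Generalized Random-Offerer (GRO) mechanism when buyer values and seller costs are independent, nonnegative, and of finite mean.
Bei, Wu, and Zhou proved that GRO obtains a $1/e$ fraction of first-best GFT under every downward-closed constraint, and that a knapsack constraint makes this tight.
They left open the exact guarantee in ordinary bipartite matching and the exact guarantee in bilateral trade.
We prove that these two guarantees are equal.
On every bipartite graph with at least one edge, GRO's worst-case fraction is exactly the worst-case fraction $\rho$ of the random-offerer mechanism with one buyer and one seller.
The equality also holds for double auctions with a matroid constraint on each side, and for disjoint trading edges under any matroid constraint.
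It extends to every fixed bias of the mechanism's coin.
We do not determine $\rho$, which is known to lie in $[1/e,0.436944)$.

The reduction cannot work instance by instance, because one extra competitor can destroy almost all of the GFT of the seller-offering component.
We bound the harm that competition causes on each first-best edge, and then show that pooling types produces a bilateral instance that is at least as hard.
The analysis also gives an explicit tight constant: in the same markets, when buyers have monotone hazard rates, the seller-offering component alone obtains a $1/(e-1)$ fraction of first-best GFT.
\end{abstract}

\section{Introduction}

A two-sided market creates surplus when an item moves from a seller to a buyer who values it more.
The total surplus is the \emph{gains from trade} (GFT), and its expected maximum under full information is the \emph{first best}.
With private values and costs, no incentive-compatible, individually rational, and budget-balanced mechanism attains the first best in general, even with one buyer and one seller~\cite{MS83}.
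The question is then how large a fraction a simple mechanism can guarantee.

In bilateral trade, the standard simple mechanism is the \emph{random offerer}: a fair coin selects one agent, who makes her most profitable take-it-or-leave-it offer~\cite{BCWZ17}.
Let $\rho$ be its worst-case fraction of first-best GFT.
The lower bound on $\rho$ rose from $1/8.23$~\cite{DMSW22} to $1/3.15$~\cite{Fei22,HW25}, $1/\pi$~\cite{Jo26}, and $1/e$~\cite{BWZ26}.
A sequence of examples~\cite{CGMZ21,BDK21,CGLM26,Jo26} brought the upper bound below $1/2$, and Shang and Chen~\cite{SC26} recently proved $\rho<0.436944$.

For matching markets, Br\"ustle et al.~\cite{BCWZ17} defined the Generalized Sellers-Offering and Buyers-Offering Mechanisms, GSOM and GBOM.
The \emph{Generalized Random-Offerer} (GRO) mechanism runs each with probability one half.
Babaioff et al.~\cite{BRTW26} gave the first constant guarantee for GRO against the first best.
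Bei, Wu, and Zhou~\cite{BWZ26} showed that its exact guarantee over all downward-closed constraints is $1/e$.
Their hard instance uses a knapsack constraint that lets one trade displace a great many others.
They asked what the guarantee is in \emph{ordinary} matching markets, where every matching of a bipartite graph is feasible, and separately what it is in bilateral trade.

One might expect ordinary matching to be strictly harder than bilateral trade, since competition can be very harmful.
Let $X\in[1,K]$ satisfy $\Prb[X\ge x]=1/x$ for $1\le x\le K$.
Take a seller of cost $0$ and a buyer of value $(1+X)/2$.
The seller offers price $1$, and GSOM obtains the full first best, $1+\frac12\ln K$.
Now add a second buyer of value $1$.
The first best does not change.
But the first buyer has virtual value $1/2$ unless $X=K$, so GSOM almost always serves the second buyer, and its GFT falls below $3/2$.

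We show that this effect never lowers the worst-case guarantee.
In ordinary matching markets, the $1/e$ bound can be improved exactly as far as it can be improved in bilateral trade.

\subsection{Our Results}

Throughout, types are independent, nonnegative, and of finite mean.
We consider two classes of feasibility constraints.
In a \emph{linking family}, the sets of agents who hold an item after trade are the bases of a matroid.
This class contains ordinary bipartite matching, double auctions with a matroid constraint on each side, and markets whose trades must be routed through a capacitated network.
In an \emph{edge matroid}, the trading edges have disjoint endpoints and the feasible sets of edges form a matroid.
This is the setting of the hard instance of~\cite{BWZ26}, with the knapsack replaced by a matroid.

\begin{theorem}[Main theorem, informal]\label{thm:informal}
Fix a linking family or an edge matroid that permits at least one trade.
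Over all type distributions, the worst-case fraction of first-best GFT obtained by GRO is exactly $\rho$.
More generally, running GSOM with probability $\theta$ and GBOM otherwise has the same worst-case fraction as the $\theta$-biased random offerer has in bilateral trade.
\end{theorem}

The formal statements are Theorems~\ref{thm:main}, \ref{thm:edge}, and~\ref{thm:tight}.
The two open questions of~\cite{BWZ26} therefore have the same answer, and the answer does not depend on the graph.
Any future lower bound on $\rho$, whatever its proof, holds in all of these markets.
Over the class of ordinary matching markets, even choosing the better of GSOM and GBOM for the given priors guarantees exactly $\rho$ (Corollary~\ref{cor:better}).

Theorem~\ref{thm:informal} does not narrow the known interval for $\rho$.
Under a standard distributional assumption, our analysis does give an explicit constant.

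\begin{theorem}[Monotone hazard rates, informal]
For every linking family or edge matroid, if all buyers have monotone hazard rates (MHR), then GSOM obtains at least a $1/(e-1)\approx0.582$ fraction of first-best GFT, and this is tight.
If the sellers also satisfy the mirror-image condition, GRO obtains at least the same fraction.
\end{theorem}

This extends Fei's bilateral theorem~\cite{Fei22} without loss.
The hard instances of~\cite{BWZ26} satisfy both hazard-rate conditions, and on them the fractions obtained by GSOM and by GRO tend to $1/e$.
So for such priors, ordinary matching is strictly easier than downward-closed matching.

\subsection{Technical overview}

The analysis of~\cite{BWZ26} bounds each component's GFT from below by the offering side's profit.
That comparison cannot give more than $1/e$, even in bilateral trade~\cite[Section~4.1]{BWZ26}.
A lossless reduction must also account for the utility of the responding side, which is what disappears in the example above.

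\paragraph{From linking markets to bilateral regions.}
Fix an edge and the types of all other agents.
In a linking family, the first best selects the edge exactly when the value lies in an upper interval, the cost lies in a lower interval, and the value exceeds the cost.
Conditioning on the two intervals keeps the endpoints independent, so the edge defines a bilateral instance.

\paragraph{The effect of competition.}
For GSOM, the rest of the market acts on this instance through one number $\alpha$.
A seller whose cost is below $\alpha$ behaves as if her cost were $\alpha$, so she forgoes more trades.
When she forgoes a trade, however, the market recovers $\alpha$ minus her cost elsewhere.
A rank argument shows that these recoveries can be collected on all first-best edges at once.
Likewise, GBOM treats buyer values as if they were capped at a number $\beta$.

\paragraph{Removing competition by pooling.}
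It remains to prove that the bilateral guarantee survives the floor $\alpha$ and the cap $\beta$.
We show that, for any point $x$, a suitable mass of the lowest costs can be moved to $x$ so that no cost stays below $x$ and the buyer-offering GFT does not increase \emph{at any buyer value}.
We choose $x\ge\alpha$ to be the least favorable cost for the remaining terms of the inequality.
After this step the floor has no effect.
A symmetric step removes the cap and leaves an ordinary bilateral instance.

\paragraph{Edge matroids.}
Here competition acts as a transaction cost, and the first-best regions are no longer bilateral.
We instead take thresholds from a reference allocation that weights each edge by the larger of its two virtual surpluses.

\subsection{Other related work}

\paragraph{Reductions to bilateral trade.}
Babaioff et al.~\cite{BRTW26} lift bilateral rules that satisfy a cap-monotonicity condition to matching markets.
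The second-best mechanism obtains a tight $1/2$ of the first best in bilateral trade~\cite{LQRW26}, in matching markets~\cite{BLWZ26}, and in additive multidimensional markets~\cite{BCWWX26}.
The closest result to ours is by Liu, Qin, and Wang~\cite{LQW26}, who transfer bilateral bounds on the second-best Lagrangian to all downward-closed markets.
As they note, their reduction preserves a value bound rather than a chosen mechanism.
For GRO it passes through virtual surplus, and so it cannot give more than $1/e$.
Our reduction preserves the GFT guarantee of the mechanism itself.

\paragraph{Monotone hazard rates.}
For an MHR buyer in bilateral trade, Blumrosen and Mizrahi~\cite{BM16} proved a $1/e$ guarantee for seller offers, and Fei~\cite{Fei22} proved the tight $1/(e-1)$.
The efficiency and the revenue-to-welfare ratio of optimal one-sided auctions are studied in~\cite{AGM09,KY13}.

\paragraph{Technical connections.}
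The decomposition of the first best by edges follows~\cite{BRTW26,BLWZ26,BWZ26}.
Our linking families correspond to Schrijver's linking systems~\cite{Sch79}.
Braun and Kesselheim~\cite{BK21} also place buyers and sellers in a single matroid, for welfare in double auctions.
Shang and Chen~\cite{SC26} build their examples by moving types to minimizers of a per-type objective while preserving the other agent's offers.
Our pooling step is similar in spirit, but it applies to every distribution.

\section{Preliminaries}

We write $z_+=\max\{z,0\}$, $a\vee b=\max\{a,b\}$, and $a\wedge b=\min\{a,b\}$.

\subsection{Model and notation}

There are finite sets $B$ of buyers and $S$ of sellers, and a nonempty downward-closed family $\cF$ of matchings between them.
Buyer $i$ has value $v_i\ge0$ and seller $j$ has cost $c_j\ge0$.
All types are independent and have finite mean.
We set $\GFT(M)=\sum_{ij\in M}(v_i-c_j)$ and $\FB=\E[\max_{M\in\cF}\GFT(M)]$.

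Write a buyer's value as $v=Q(u)$, where $u$ is uniform on $(0,1)$ and $Q$ is nonincreasing and left-continuous.
Her ironed virtual value $\phi$ is the slope at $u$ of the least concave majorant of $R(u)=uQ(u)$~\cite{Mye81}.
Almost surely, it is a finite function of $v$ with $\phi\le v$.
A seller's ironed virtual cost $\psi\ge c$ is the negative of the ironed virtual value of $-c$.
GSOM and GBOM select, respectively,
\[
 M^S\in\arg\max_{M\in\cF}\sum_{ij\in M}(\phi_i-c_j),
 \qquad
 M^B\in\arg\max_{M\in\cF}\sum_{ij\in M}(v_i-\psi_j).
\]
With consistent tie-breaking and threshold payments, both are dominant-strategy truthful, ex-post individually rational, and ex-ante weakly budget balanced~\cite{BCWZ17}.
We use only their allocations, and our results hold for every tie-breaking rule.
Let $G_S=\E[\GFT(M^S)]$ and $G_B=\E[\GFT(M^B)]$.

The \emph{mirror} of a market exchanges the two sides and negates all types.
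It preserves GFT and exchanges GSOM with GBOM.
Whenever we invoke the mirror image of an argument, that argument is valid for types of either sign.

\subsection{Bilateral benchmarks}

Consider one buyer with value $v$ and one seller with cost $c$.
For $z\in\R$, let $p(z)$ be the largest maximizer of $(p-z)\Prb[v\ge p]$, and let $r(z)$ be the smallest maximizer of $(z-r)\Prb[c\le r]$.
If no price gives positive profit, set $p(z)=+\infty$ or $r(z)=-\infty$, respectively.
Otherwise the maximizers exist, because the profit is upper semicontinuous and tends to zero as the offer becomes extreme.
Define
\begin{align*}
 h_S(z)&=\E[(v-z)_+], & g_S(z)&=\E[(v-z)\1\{v\ge p(z)\}], & \ell_S&=h_S-g_S,\\
 h_B(z)&=\E[(z-c)_+], & g_B(z)&=\E[(z-c)\1\{c\le r(z)\}], & \ell_B&=h_B-g_B.
\end{align*}
These are the available, realized, and lost gains when an agent of type $z$ makes the offer.
Thus $\FB=\E[h_S(c)]=\E[h_B(v)]$, and the two offering mechanisms obtain $\SO=\E[g_S(c)]$ and $\BO=\E[g_B(v)]$.
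For $\theta\in[0,1]$, let
\[
 \rho_\theta=\inf\frac{\theta\SO+(1-\theta)\BO}{\FB},
 \qquad \rho=\rho_{1/2},
\]
where the infimum is over bilateral instances of our model with $\FB>0$.
The proof of Theorem~\ref{thm:tight} shows that other ways of breaking ties between prices give the same infimum.

\begin{lemma}\label{lem:offers}
The following statements and their mirror images hold.
\begin{enumerate}[label=(\roman*)]
\item For each $z$, almost surely $\phi>z$ if and only if $v\ge p(z)$.
\item Let $U$ be an upper interval with $\Prb[v\in U]>0$, and let $p^U$ be the price function for $v$ conditioned on $U$. If $t\in U$ and $t<p(z)$, then $t<p^U(z)$.
\item $\rho_\theta\le\min\{\theta,1-\theta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $R(u)-zu$ is upper semicontinuous, so it has the same smallest maximizer $u_z$ as its concave majorant.
Hence $\phi>z$ exactly when $u<u_z$, up to a null set.
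The smallest optimal quantity corresponds to the largest optimal price, so $u_z=\Prb[v\ge p(z)]$.

(ii) If $p(z)=\infty$, then $p^U(z)=\infty$.
Otherwise $p(z)\in U$.
Up to the common factor $1/\Prb[v\in U]$, conditioning leaves the profit unchanged at prices at least $p(z)$ and does not raise it at prices in $[z,p(z))$.
Thus $p^U(z)=p(z)$.

(iii) Let $X$ be as in the introduction.
The instance $(v,c)=(X,0)$ has $\SO=1$ and $\BO=\FB=1+\ln K$.
The instance $(K,K-X)$ has $\SO$ and $\BO$ exchanged.
Let $K\to\infty$.
\end{proof}

\subsection{Linking families}

For $M\in\cF$, let $\own(M)$ consist of the matched buyers and the unmatched sellers.
We call $\cF$ a \emph{linking family} if the sets $\own(M)$ are the bases of a matroid on $B\cup S$.
For the type vector $x=(v,c)$, and with $x(A)=\sum_{k\in A}x_k$, we have $\GFT(M)=x(\own(M))-x(S)$.
The mirror of a linking family is again a linking family, and its matroid is the dual matroid.
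The main examples are the following.

\begin{enumerate}[label=(\alph*)]
\item \emph{All matchings of a bipartite graph.}
Join each seller to her own item, and each buyer to the items of her neighbors.
The owner sets are the sets of agents that can be perfectly matched to the items.
These are the bases of a transversal matroid.

\item \emph{Double auctions with a matroid on each side.}
Any buyer may trade with any seller, provided that the set $X$ of trading buyers and the set $Y$ of trading sellers are independent in the respective matroids.
To check basis exchange, take owner sets $A,A'$ with traded sets $(X,Y),(X',Y')$, and let $a\in A\setminus A'$.
If $Y\not\subseteq Y'$, exchange $a$ for some $b\in Y\setminus Y'$.
Any $b$ works unless $a$ is a seller and $Y+a$ contains a circuit, in which case we take $b$ on that circuit.
If $Y\subseteq Y'$, the augmentation property gives $b\in X'\setminus X$ that extends $X-a$ when $a$ is a buyer, and extends $X$ when $a$ is a seller.

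\item \emph{Capacitated networks.}
Each traded item must follow a directed path from its seller to its buyer, within integer arc capacities.
Give each seller an additional private sink that only her own item can reach.
The owner sets are then the bases of a gammoid.
\end{enumerate}

We use the following standard fact~\cite{Oxl11}.
If $A$ is a maximum-weight basis for weights $x$, then $A\cap Z$ is a basis of $Z$ for every set $Z=\{k:x_k\ge z\}$.
In particular:
\begin{enumerate}[label=(M\arabic*)]
\item no element of $A$ is spanned by strictly heavier elements;
\item $A$ contains every element $k$ that is not spanned by $\{l\ne k:x_l\ge x_k\}$.
\end{enumerate}

\section{A Lossless Reduction for Linking Markets}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cF$ be a linking family, and let the types be independent, nonnegative, and of finite mean.
For every $\theta\in[0,1]$,
\[
 \theta G_S+(1-\theta)G_B\ge\rho_\theta\FB.
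\]
\end{theorem}

We first describe when the first best selects a given edge.
We then state a local bound, derive the theorem from it, and finally prove the local bound.

\subsection{First-best edge-selection regions}

Order the agents by decreasing type.
Break ties by a fixed order that puts sellers before buyers.
Let $A^*$ be the greedy basis for this order.
It has maximum weight, and it is lexicographically first: for every other basis $A$, the earliest element of $A\triangle A^*$ lies in $A^*$.
Fix in advance one feasible matching for each basis, and let $M^*$ be the matching chosen for $A^*$.
Then $M^*$ is a first-best matching.

For an edge $ij$ that belongs to some feasible matching, and for weights $y\in\R^{B\cup S}$, define
\begin{align*}
 a_{ij}(y)&=\max\bigl\{z: i\in\spn\{k\ne i,j: y_k\ge z\}\bigr\},\\
 b_{ij}(y)&=\min\bigl\{z: j\in\spn^*\{k\ne i,j: y_k\le z\}\bigr\}.
\end{align*}
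Here $\spn^*$ is the span in the dual matroid, $\max\varnothing=-\infty$, and $\min\varnothing=+\infty$.
Both functions are nondecreasing in $y$, and neither depends on $y_i$ or $y_j$.
Let $x^S=(\phi,c)$ and $x^B=(v,\psi)$, so that $x^S\le x\le x^B$.
Set
\[
 \alpha_{ij}=a_{ij}(x^S),\qquad \beta_{ij}=b_{ij}(x^B).
\]
These numbers depend only on the types of agents other than $i$ and $j$.

\begin{proposition}[Edge-selection regions]\label{prop:region}
Fix an edge $ij$ and all other types, and let $(v_i,c_j)$ range over $\R^2$.
Either $ij$ is never in $M^*$, or there are a nonempty upper interval $U$ and a nonempty lower interval $L$ such that
\[
 ij\in M^*\iff v_i\in U,\quad c_j\in L,\quad v_i>c_j.
\]
In the second case, $\alpha_{ij}\le\inf U$ and $\beta_{ij}\ge\sup L$.
\end{proposition}

\begin{proof}
Let $P_i$ and $P_j$ be the sets of agents outside $\{i,j\}$ that precede $i$ and $j$, respectively.
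Let $U$ be the set of values $v_i$ for which $i\notin\spn(P_i)$.
Let $L$ be the set of costs $c_j$ for which $j\in\spn(P_j+i)$.
Raising $v_i$ shrinks $P_i$, and lowering $c_j$ enlarges $P_j$.
So $U$ is an upper interval and $L$ is a lower interval.
Let $D=\{(v_i,c_j)\in U\times L:v_i>c_j\}$.
By the greedy rule, $D$ is exactly the set on which $i$ precedes $j$, $i\in A^*$, and $j\notin A^*$.

Suppose $ij\in M^*$.
Then $i\in A^*$ and $j\notin A^*$.
By downward closedness, $A^*-i+j=\own(M^*-ij)$ is also a basis, so $i$ precedes $j$.
Hence $(v_i,c_j)\in D$.

On $D$, the basis $A^*$ is the lexicographically first among the bases that contain $i$ and omit $j$.
Comparisons between such bases involve only the other agents.
Thus $A^*$ and $M^*$ are constant on $D$, which proves the first claim.

On $D$, property (M1) gives $v_i\ge a_{ij}(x)\ge\alpha_{ij}$.
The complement of $A^*$ contains $j$ and is a maximum-weight basis of the dual matroid for the weights $-x$.
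So (M1) also gives $c_j\le b_{ij}(x)\le\beta_{ij}$.
Every point of $U$ and every point of $L$ occurs as a coordinate of some point of $D$, and the second claim follows.
\end{proof}

\subsection{A local bound on the loss}

The definition of $\rho_\theta$ says that
$\theta\,\E[\ell_S(c)]+(1-\theta)\,\E[\ell_B(v)]\le(1-\rho_\theta)\FB$
in every bilateral instance.
The next theorem shows that this inequality survives a floor on costs and a cap on values, although these can increase the losses.

\begin{theorem}[Local bound]\label{thm:local}
Let $(v,c)$ be a bilateral instance.
Let $\alpha\in[0,\infty)$ and $\beta\in[0,\infty]$ satisfy $v\ge\alpha$ and $c\le\beta$ almost surely.
For every $\theta\in[0,1]$,
\[
 \theta\,\E[\ell_S(c\vee\alpha)]+(1-\theta)\,\E[\ell_B(v\wedge\beta)]
 \le(1-\rho_\theta)\,\E[(v-c)_+].
\]
\end{theorem}

The proof is in Section~\ref{sec:localproof}.

\subsection{From local bounds to the approximation guarantee}

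The following lemma holds at every type profile.
It measures the loss on each edge against the floor $\alpha_{ij}$ whenever that floor exceeds the seller's cost.

\begin{lemma}[Simultaneous recovery]\label{lem:recovery}
Let $\kappa_{ij}=c_j\vee\alpha_{ij}$ and $\mu_{ij}=v_i\wedge\beta_{ij}$.
For every $M\in\cF$,
\begin{align}
 \GFT(M)-\GFT(M^S)&\le\sum_{ij\in M}(v_i-\kappa_{ij})\1\{\phi_i\le\kappa_{ij}\},\label{eq:recS}\\
 \GFT(M)-\GFT(M^B)&\le\sum_{ij\in M}(\mu_{ij}-c_j)\1\{\psi_j\ge\mu_{ij}\}.\label{eq:recB}
\end{align}
\end{lemma}

\begin{proof}
We prove \eqref{eq:recS}; inequality \eqref{eq:recB} is its mirror image.
The set $A'=\own(M^S)$ is a maximum-weight basis for $x^S$.
Let
\[
 M_+=\{ij\in M:\phi_i>\kappa_{ij}\},\qquad
 M_0=\{ij\in M\setminus M_+:\alpha_{ij}>c_j\}.
\]
Take $ij\in M_+$.
The set $\{k\ne i:x^S_k\ge\phi_i\}$ omits $j$ because $\phi_i>c_j$.
It therefore does not span $i$, because $\phi_i>\alpha_{ij}$.
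By (M2), $i\in A'$.
Since $v\ge\phi$ for every buyer,
\begin{equation}\label{eq:rents}
 \GFT(M^S)\ge x^S(A')-x(S)+\sum_{ij\in M_+}(v_i-\phi_i).
\end{equation}

By downward closedness, $A=\own(M_+\cup M_0)$ is a basis.
Let $y$ equal $x^S$, except that $y_i=\alpha_{ij}$ for each $ij\in M_0$.
Every $k\in A$ is spanned by $\{l:x^S_l\ge y_k\}$.
This is trivial if $y_k=x^S_k$, and otherwise it follows from the definition of $\alpha_{ij}$.
So for each $z$, the independent set $\{k\in A:y_k\ge z\}$ lies in the span of $Z=\{l:x^S_l\ge z\}$.
Its size is at most $\operatorname{rank}(Z)=|A'\cap Z|$.
Since $|A|=|A'|$, comparing the sorted weights gives $y(A)\le x^S(A')$.
Hence
\[
 x^S(A')-x(S)\ge\sum_{ij\in M_+}(\phi_i-c_j)+\sum_{ij\in M_0}(\alpha_{ij}-c_j).
\]
The edges of $M\setminus(M_+\cup M_0)$ have $\kappa_{ij}=c_j$.
Substituting into \eqref{eq:rents} therefore gives
\[
 \GFT(M^S)\ge\sum_{ij\in M_+}(v_i-c_j)+\sum_{ij\in M\setminus M_+}(\kappa_{ij}-c_j),
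\]
which is \eqref{eq:recS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:recovery} to $M=M^*$ and take expectations.
This bounds $\FB-G_S$ and $\FB-G_B$ by sums over edges, and $\FB$ is itself a sum over edges.

Fix an edge $ij$ and condition on all other types.
If $ij\in M^*$ has probability zero, all three terms of this edge vanish.
Otherwise, take $U$ and $L$ from Proposition~\ref{prop:region} and put $w=\Prb[v_i\in U]\,\Prb[c_j\in L]$.
Let $(v,c)$ be the bilateral instance obtained by conditioning $v_i$ on $U$ and $c_j$ on $L$, and let $\ell_S,\ell_B$ be its loss functions.
Put $\alpha=\alpha_{ij}\vee0$ and $\beta=\beta_{ij}$.
Then $v\ge\alpha$, $c\le\beta$, and $\kappa_{ij}=c_j\vee\alpha$.
The edge contributes $w\,\E[(v-c)_+]$ to $\FB$.

On $U\times L$ we have $v_i\ge\alpha$, so $(v_i-\kappa_{ij})\1\{ij\in M^*\}=(v_i-\kappa_{ij})_+$ there.
Also, $\kappa_{ij}$ is independent of $v_i$.
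By Lemma~\ref{lem:offers}(i) and (ii), the conditions $v_i\in U$ and $\phi_i\le\kappa_{ij}$ almost surely imply $v_i<p^U(\kappa_{ij})$.
Consequently,
\begin{equation}\label{eq:edgeloss}
 \E\bigl[(v_i-\kappa_{ij})\1\{\phi_i\le\kappa_{ij}\}\1\{ij\in M^*\}\bigr]
 \le w\,\E[\ell_S(c\vee\alpha)].
\end{equation}
Symmetrically, the edge's term in \eqref{eq:recB} has expectation at most $w\,\E[\ell_B(v\wedge\beta)]$.

Apply Theorem~\ref{thm:local}, average over the other types, and sum over edges.
We obtain
\[
 \theta(\FB-G_S)+(1-\theta)(\FB-G_B)\le(1-\rho_\theta)\FB.\qedhere
\]
\end{proof}

\subsection{Proof of the local bound}\label{sec:localproof}

The main step removes all costs below a prescribed point without increasing the buyer-offering GFT at any buyer value.

\begin{lemma}[Pooling]\label{lem:pool}
Let $c$ be an integrable cost and let $x\in\R$.
There is a cost $c'$, coupled with $c$, such that $c'\ge x$, $c'\in\{c,x\}$, and
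\[
 g_B'(z)\le g_B(z)\qquad\text{for every }z\in\R,
\]
where $g_B'$ is defined from the law of $c'$.
By symmetry, for every integrable value $v$ and every $y\in\R$, there is a value $v'\le y$ with $v'\in\{v,y\}$ and $g_S'\le g_S$ everywhere.
\end{lemma}

\begin{proof}
If $\Prb[c<x]=0$, take $c'=c$.
Otherwise, let $F(r)=\Prb[c\le r]$ and let $\pi(z)=\max_r(z-r)F(r)$ be the buyer's optimal profit.
The function $\pi$ is convex and continuous.
It satisfies $0\le\pi\le g_B\le h_B$ and $\pi(x)>0$.
Define
\[
 s=\inf_{z>x}\frac{\pi(z)}{z-x}.
\]
Offering the price $x$ shows that $s\ge F(x)>0$.
Since $h_B(z)/(z-x)\to1$ as $z\to\infty$, we also have $s\le1$.
Moreover,
\begin{equation}\label{eq:tangent}
 s(z-x)\le\pi(z)\qquad\text{for all }z\in\R.
\end{equation}

Write $c=Q(u)$, where $u$ is uniform and $Q$ is the nondecreasing left-continuous quantile function.
Set $c'=x$ if $u\le s$, and $c'=c$ otherwise.
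Since $s\ge F(x)$, we have $c'\ge x$.
The distribution function of $c'$ is zero below $x$ and equals $s\vee F(r)$ at each $r\ge x$.

Fix $z$.
If $z\le x$, then $g_B'(z)=0$.
If $z>x$ and the price $x$ is optimal against $c'$, then it is the smallest optimal price, and
\[
 g_B'(z)=s(z-x)\le\pi(z)\le g_B(z).
\]
In the remaining case, the smallest optimal price $r'$ against $c'$ satisfies
\begin{equation}\label{eq:better}
 F(r')>s,\qquad (z-r')F(r')>s(z-x).
\end{equation}
We show that the buyer makes the same offer against $c$.

The ratio $\pi(t)/(t-x)$ tends to infinity as $t\downarrow x$.
Its limit inferior as $t\to\infty$ is at least $F(r')>s$.
Hence it attains the value $s$ at some $z_1>x$.
The affine function $t\mapsto(t-r')F(r')-s(t-x)$ is increasing, nonpositive at $z_1$, and positive at $z$.
Thus $z>z_1$.
Against $c$, every price $r$ with $F(r)\le s$ therefore earns
\[
 (z-r)F(r)\le\pi(z_1)+s(z-z_1)=s(z-x).
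\]
Against $c'$, such a price also earns at most $s(z-x)$.
By \eqref{eq:better}, it is optimal in neither problem.
Prices with $F(r)>s$ earn the same profit in both problems.
So $r(z)=r'$, and both offers are accepted exactly when $u\le F(r')$.
It follows that
\[
 g_B'(z)-g_B(z)=\int_0^s(Q(u)-x)\dd u.
\]
Finally, $0<s<1$, and \eqref{eq:tangent} at $t=Q(s)$ gives
\[
 s(t-x)\le\pi(t)\le h_B(t)=\int_0^s(t-Q(u))\dd u.
\]
Hence $\int_0^sQ(u)\dd u\le sx$, and $g_B'(z)\le g_B(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $\lambda=\rho_\theta$.
By Lemma~\ref{lem:offers}(iii), $\lambda\le\theta$ and $\lambda\le1-\theta$.
Let
\[
 \Delta(v,c)=(1-\lambda)\E[(v-c)_+]-\theta\,\E[\ell_S(c\vee\alpha)]-(1-\theta)\,\E[\ell_B(v\wedge\beta)].
\]
We must show that $\Delta(v,c)\ge0$.

If $\alpha>\beta$, the two expected losses are at most $\E[v]-\alpha$ and $\beta-\E[c]$.
Their sum is at most $\E[v-c]$, and both weights are at most $1-\lambda$.
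So assume $\alpha\le\beta$, and fix $\varepsilon>0$.

\emph{Removing the floor.}
Since $c\le\beta$, we have $h_B(z)-\ell_B(z\wedge\beta)=g_B(z\wedge\beta)+(z-\beta)_+$.
Splitting $1-\lambda$ as $(\theta-\lambda)+(1-\theta)$ gives
\begin{equation}\label{eq:split}
 \Delta(v,c)=\E[f(c)]+(1-\theta)\,\E\bigl[g_B(v\wedge\beta)+(v-\beta)_+\bigr],
\end{equation}
where
\[
 f(z)=(\theta-\lambda)h_S(z)-\theta\,\ell_S(z\vee\alpha).
\]
The function $f$ depends only on the law of $v$, and it is bounded below by $-\E[v]$.
It is nonincreasing on $(-\infty,\alpha]$, because $\theta\ge\lambda$.
We can therefore choose a finite $x\in[\alpha,\beta]$ with $f(x)\le f(z)+\varepsilon$ for every $z\le\beta$.

Let $c'$ be given by Lemma~\ref{lem:pool} at this $x$.
Then $\alpha\le c'\le\beta$, so \eqref{eq:split} also holds for $(v,c')$.
Since $c'\in\{c,x\}$, we have $f(c')\le f(c)+\varepsilon$.
Together with $g_B'\le g_B$, this gives
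\[
 \Delta(v,c')\le\Delta(v,c)+\varepsilon.
\]

\emph{Removing the cap.}
If $\beta=\infty$, put $v'=v$.
Otherwise, let $h_B'$ and $\ell_B'$ be defined from $c'$.
Because $c'\ge\alpha$,
\[
 \Delta(v,c')=\theta\,\E[g_S(c')]+\E[\tilde f(v)],
 \qquad
 \tilde f(z)=(1-\theta-\lambda)h_B'(z)-(1-\theta)\ell_B'(z\wedge\beta).
\]
The function $\tilde f$ depends only on the law of $c'$.
It is bounded below by $-\beta$ and is nondecreasing on $[\beta,\infty)$.
Choose $y\in[\alpha,\beta]$ with $\tilde f(y)\le\tilde f(z)+\varepsilon$ for every $z\ge\alpha$, and let $v'$ be given by Lemma~\ref{lem:pool} at $y$.
As before, $\Delta(v',c')\le\Delta(v,c')+\varepsilon$.

The types $v'$ and $c'$ are independent, nonnegative, and integrable, and they satisfy $c'\ge\alpha$ and $v'\le\beta$.
For this instance, therefore,
\[
 \Delta(v',c')=\theta\SO+(1-\theta)\BO-\lambda\FB\ge0
\]
by the definition of $\rho_\theta$.
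Thus $\Delta(v,c)\ge-2\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\section{Disjoint Edges under a Matroid Constraint}

Now suppose that the trading edges $k=1,\dots,n$ have disjoint endpoints, and that $\cF$ is the family of independent sets of a matroid on these edges.
We delete loops, which never trade.
Such a family need not be linking: an example is the choice of at most one of two disjoint edges.

\begin{theorem}\label{thm:edge}
Let $\cF$ be an edge matroid, and let the types be independent, nonnegative, and of finite mean.
For every $\theta\in[0,1]$, we have $\theta G_S+(1-\theta)G_B\ge\rho_\theta\FB$.
\end{theorem}

\begin{proof}
For weights $y\ge0$, let $W(y)$ be the maximum weight of an independent set.
Let $\tau_k(y)$ be the largest $z>0$ such that $k$ is spanned by $\{l\ne k:y_l\ge z\}$, or zero if there is none.
This threshold is nondecreasing in $y$ and does not depend on $y_k$.
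By the greedy rule,
\begin{equation}\label{eq:threshold}
 W(y)=W(0,y_{-k})+(y_k-\tau_k(y))_+.
\end{equation}
Every maximum-weight independent set contains the edges with $y_k>\tau_k(y)$ and omits the edges with $y_k<\tau_k(y)$.

Put
\[
 d_k=(v_k-c_k)_+,\qquad y^S_k=(\phi_k-c_k)_+,\qquad y^B_k=(v_k-\psi_k)_+,\qquad y_k=y^S_k\vee y^B_k.
\]
Let $\tau_k=\tau_k(y)$, and let $I$ be a maximum-weight independent set for $y$.
Since $y\le d$, we may raise the weights from $y$ to $d$ one coordinate at a time.
The thresholds can only increase along the way, so by \eqref{eq:threshold}, step $k$ increases $W$ by at most $(d_k-\tau_k)_+-(y_k-\tau_k)_+$.
Also, $W(y)-\sum_k(y_k-\tau_k)_+=\sum_{k\in I}\tau_k$.
Hence
\begin{equation}\label{eq:fbedge}
 W(d)\le\sum_{k\in I}\tau_k+\sum_k(v_k-c_k-\tau_k)_+.
\end{equation}

If $y^S_k>\tau_k$, then $k\in I$.
GSOM also selects $k$, because $\tau_k\ge\tau_k(y^S)$.
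The virtual surplus of GSOM is $W(y^S)\ge\sum_{k\in I}y^S_k$, and each selected edge adds a further $v_k-\phi_k\ge0$ to its GFT.
Therefore
\begin{align}
 \GFT(M^S)&\ge\sum_{k\in I}y^S_k+\sum_k(v_k-\phi_k)\1\{y^S_k>\tau_k\}\notag\\
 &=\sum_{k\in I}(y^S_k\wedge\tau_k)+\sum_k(v_k-c_k-\tau_k)\1\{\phi_k>c_k+\tau_k\}.\label{eq:gsomedge}
\end{align}
Symmetrically,
\begin{equation}\label{eq:gbomedge}
 \GFT(M^B)\ge\sum_{k\in I}(y^B_k\wedge\tau_k)+\sum_k(v_k-c_k-\tau_k)\1\{\psi_k+\tau_k<v_k\}.
\end{equation}

For $k\in I$, at least one of $y^S_k$ and $y^B_k$ is at least $\tau_k$.
By Lemma~\ref{lem:offers}(iii),
\[
 \theta(y^S_k\wedge\tau_k)+(1-\theta)(y^B_k\wedge\tau_k)\ge\rho_\theta\tau_k.
\]
This compares the first sums in \eqref{eq:fbedge}, \eqref{eq:gsomedge}, and \eqref{eq:gbomedge}.
For the second sums, fix $k$ and condition on the types on all other edges, so that $\tau_k$ is a constant.
By Lemma~\ref{lem:offers}(i), the three $k$th terms have expectations $\FB$, $\SO$, and $\BO$ for the bilateral instance $(v_k,c_k+\tau_k)$.
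The definition of $\rho_\theta$ compares these, and the theorem follows by summing.
\end{proof}

\section{Tight Bounds}

\subsection{Arbitrary distributions}

The matching upper bound only requires embedding a bilateral instance in a way that does not depend on tie-breaking.

\begin{theorem}[Tightness]\label{thm:tight}
Let $\cF$ be a linking family or an edge matroid that permits at least one trade.
For every $\theta\in[0,1]$ and every tie-breaking rule, the infimum of $(\theta G_S+(1-\theta)G_B)/\FB$ over type distributions with $\FB>0$ is exactly $\rho_\theta$.
It is approached by bounded distributions.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:edge} give the lower bound.
For the upper bound, take a bilateral instance whose ratio is close to $\rho_\theta$, and replace it by $(v\wedge K,c\wedge K)$.
Each type's offer is unchanged once $K$ is large enough.
By dominated convergence, $\SO$, $\BO$, and $\FB$ converge as $K\to\infty$.
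So we may assume $v,c\in[0,K]$.

Give the endpoints of one feasible edge the types $v$ and $c+\delta$, where $0<\delta<1$.
Give all other buyers value $0$ and all other sellers cost $K+1$.
Every other edge then has negative GFT and negative virtual surplus.

Let $\phi$ and $\psi$ be defined from $v$ and $c$.
GSOM trades only if $\phi\ge c+\delta$, and hence only if $v\ge p(c)$.
So $G_S\le\SO$.
Similarly, GBOM trades only if $v\ge\psi+\delta$, so $G_B\le\BO$.
The shift reduces the first best by at most $\delta$.
Let $\delta\to0$.
\end{proof}

\begin{corollary}[Tuning the coin]\label{cor:better}
Over all ordinary matching markets with $\FB>0$, the infimum of $\max\{G_S,G_B\}/\FB$ is exactly $\rho$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}.
For the upper bound, take a bilateral instance $(v,c)$ on $[0,K]$ whose random-offerer ratio is close to $\rho$.
Place it on one edge, and place $(K-c,K-v)$ on a second, disjoint edge.
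Raise both costs by $\delta$, as above.
Then $G_S$ and $G_B$ are each at most $\SO+\BO$, while the first best is at least $2\FB-2\delta$.
\end{proof}

\subsection{Monotone hazard rates}

A buyer is \emph{MHR} if $z\mapsto\Prb[v\ge z]$ is log-concave on $\R$.
This allows an atom at the top of the support.
A seller is \emph{MHR} if $z\mapsto\Prb[c\le z]$ is log-concave on $\R$.

\begin{theorem}\label{thm:mhr}
Let $\cF$ be a linking family or an edge matroid, and let the types be independent, nonnegative, and of finite mean.
If all buyers are MHR, then $G_S\ge\FB/(e-1)$.
The constant is tight for every such $\cF$ that permits a trade.
Symmetrically, if all sellers are MHR, then $G_B\ge\FB/(e-1)$.
\end{theorem}

\begin{proof}
Let $\gamma=1/(e-1)$.
We first show that $g_S(z)\ge\gamma h_S(z)$ for an MHR buyer and every $z$.
This is Fei's bilateral bound~\cite{Fei22}; we include a proof because our definition allows an atom.

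We may assume that $p=p(z)$ is finite, since otherwise $h_S(z)=0$.
Write $T(u)=\Prb[v\ge u]$ and $t=p-z$.
For $z<u<u'<p$, log-concavity and the optimality of $p$ give
\[
 \frac{\ln(T(u)/T(p))}{p-u}
 \le\frac{\ln(T(u')/T(p))}{p-u'}
 \le\frac{\ln(t/(u'-z))}{p-u'}.
\]
The right side tends to $1/t$ as $u'\uparrow p$.
Thus $T(u)\le T(p)e^{(p-u)/t}$, and
\[
 h_S(z)=\int_z^pT(u)\dd u+h_S(p)\le(e-1)\,tT(p)+h_S(p)\le(e-1)\,g_S(z).
\]

Suppose $\cF$ is a linking family.
Conditioning on an upper interval $U$ replaces $T$ by $\min\{1,T/\Prb[v\in U]\}$, which is again log-concave.
In \eqref{eq:edgeloss} we therefore have
\[
 \E[\ell_S(c\vee\alpha)]\le(1-\gamma)\E[h_S(c\vee\alpha)]\le(1-\gamma)\E[(v-c)_+].
\]
Summing over edges gives $\FB-G_S\le(1-\gamma)\FB$.

Suppose $\cF$ is an edge matroid.
The proofs of \eqref{eq:fbedge} and \eqref{eq:gsomedge} use only $y^S\le y\le d$, so we may take $y=y^S$.
The first sums in the two inequalities then coincide.
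The second sums are compared by $g_S\ge\gamma h_S$ at the cost $c_k+\tau_k$.

For tightness, use Fei's example on one feasible edge: $c=0$ and $v=\min\{Y,1\}$, where $Y$ is exponential with mean $1$.
Give all other buyers value $0$ and all other sellers cost $2$.
The virtual value is negative unless $v=1$, so $G_S=1/e$, while $\FB=1-1/e$.
The statement for GBOM is the mirror image.
\end{proof}

\begin{remark}[The constraint matters]
The knapsack instances of~\cite[Section~4]{BWZ26} use capped exponential values, their reflections as costs, and point masses.
All of these are MHR, yet $G_S/\FB$ and $G_B/\FB$ both tend to $1/e$ on those instances.
Theorem~\ref{thm:mhr} therefore fails for general downward-closed constraints, even with disjoint edges.
\end{remark}

\section{Conclusion}

In ordinary bipartite matching, and more generally for linking families and edge matroids, GRO has exactly the worst-case guarantee of the random offerer in bilateral trade.
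Competition can destroy most of one component's GFT on a given instance, but it does not create a new worst case.
With MHR buyers, the exact guarantee of GSOM in these markets is $1/(e-1)$.

We have not determined the value of $\rho$; by our results, doing so would settle all of these markets at once.
Our two classes also leave out some natural constraints, such as a limit on the number of trades in a general bipartite graph.
There an edge faces a floor, a cap, and a transaction cost together, and we do not know whether the equality persists.

\end{document}
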